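# Asymptotics of the entropy and pseudo-dimension of the ridge function manifold

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal R_{n,s}$ be the set of polynomials of degree at most $s$ on $\mathbb R^d$, $d\ge2$, which are sums of $n\le\binom{s+d-1}{d-1}$ ridge functions. Let $G_{n,s}$ be its intersection with the unit ball of $L_q([-1,1]^d)$. Maiorov estimated the ε-entropy of $G_{n,s}$ and the pseudo-dimension of $\mathcal R_{n,s}$ up to a logarithmic factor. We obtain asymptotic formulas for fixed $d$. Let $\alpha$ be the dimension of the subspace given by $n$ generic directions. For every $1\le q\le\infty$ the entropy is $(1+o(1))\,\alpha\log1/\varepsilon$ as $s\to\infty$ and $\varepsilon\to0$. For $q=2$ this holds uniformly in $\varepsilon\le1/2$. If $q=2$ and both $n/s^{d-1}$ and $\varepsilon$ are below a constant depending on $d$, then the entropy exceeds $(\alpha+(d-1)n)\log1/\varepsilon$ by a quantity of exact order $n\log s$. For $n=o(s^{d-1})$ the pseudo-dimension and the VC-dimension are both $(2+o(1))ns$, asymptotically twice the number of parameters.

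**Keywords** ε-entropy · Pseudo-dimension · Ridge function manifold · Sign changes

**Mathematics Subject Classifications** 41A46 · 41A30 · 52C17 · 68Q32

## 1 Introduction and main results

Fix $d\ge2$. The sums of $n$ continuous ridge functions on $\mathbb R^d$ form the manifold
$$\mathcal R_n=\Big\{\sum_{i=1}^n g_i(a_i\cdot x):\ g_i\in C(\mathbb R),\ a_i\in\mathbb R^d\Big\}.$$
Its approximation properties are treated in [6, 9, 11, 12]. We are concerned with the size of its polynomial part $\mathcal R_{n,s}=\mathcal R_n\cap\mathcal P_s^d$, where $\mathcal P_s^d$ is the space of real polynomials of degree at most $s$. In [3] this set is studied by means of secant varieties.

Let $L_q=L_q(\Omega)$, $\Omega=[-1,1]^d$, with unit ball $BL_q$, and put $G_{n,s}=\mathcal R_{n,s}\cap BL_q$. For $F\subset L_q$, the ε-entropy $H_\varepsilon(F,L_q)$ is the binary logarithm of the least number of closed balls of radius $\varepsilon$, centered in $F$, which cover $F$.

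Answering a question of Pinkus, Maiorov [10] gave the estimate
$$c\,ns\log\frac1\varepsilon\le H_\varepsilon(G_{n,s},L_q)\le C\,ns\,\log\frac{2es^{d-1}}n\,\log\frac1\varepsilon\tag{1}$$
for $n\le s^{d-1}$, which we quote for $\varepsilon\le1/2$. Covering bounds for general semialgebraic sets were obtained by Yomdin and Comte [17] and improved by Zhang and Kileel [18]. For $q=2$, Theorem 2.6 and Lemma 2.15 of [18] give the upper bound $n(s+d+1)\log1/\varepsilon+O(ns\log s)$. For fixed $\varepsilon$ the remainder there is larger than the main term. Our aim is to find the main term exactly and, in $L_2$, the order of the next one.

Let $h_j=\binom{j+d-1}{d-1}$ be the dimension of the space of forms of degree $j$. For $n\ge h_s$ one has $\mathcal R_{n,s}=\mathcal P_s^d$ (see Proposition 2.1), so we assume throughout that $s\ge2$ and $1\le n\le h_s$. Put
$$\alpha=\sum_{j=0}^s\min(n,h_j),\qquad\beta=(d-1)n,\qquad\nu=\alpha+\beta .$$
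These count the linear parameters, the directional parameters and their total. Since $h_j\ge2^{1-d}h_s$ for $j\ge s/2$, we have $2^{-d}ns\le\alpha\le2ns$. Also $\alpha/(ns)\to1$ as $n/s^{d-1}\to0$. Finally, let
$$\omega_2(\varepsilon)=0,\qquad\omega_\infty(\varepsilon)=1,\qquad\omega_q(\varepsilon)=\varepsilon^{\min(q,2)-1}\quad(q\ne2,\infty).$$

**Theorem 1.1** *There are positive constants $c_0,c,C$ depending only on $d$, and $C_q$ depending only on $d$ and $q$, such that the following holds for $1\le q\le\infty$ and $0<\varepsilon<1$.*

1. *For all $n\le h_s$,*
$$\alpha\log\frac1\varepsilon\le H_\varepsilon(G_{n,s},L_q)\le\nu\log\frac1\varepsilon+Cn\log s+C_q\,ns\,\omega_q(\varepsilon).\tag{2}$$
*The last term may be replaced by $Cns$.*
2. *If $n\le c_0s^{d-1}$, then*
$$H_\varepsilon(G_{n,s},L_q)\ge\nu\log\frac1\varepsilon-Cn\log s.\tag{3}$$
3. *If $n\le c_0s^{d-1}$, $q=2$ and $\varepsilon\le c_0$, then*
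$$c\,n\log s\le H_\varepsilon(G_{n,s},L_2)-\nu\log\frac1\varepsilon\le C\,n\log s.\tag{4}$$

By (2), the logarithmic factor in (1) can be deleted for every $q$. Moreover,
$$H_\varepsilon(G_{n,s},L_q)=(1+o(1))\,\alpha\log\frac1\varepsilon\qquad(s\to\infty,\ \varepsilon\to0),$$
uniformly in $n\le h_s$ and $q$. For $q=2$ it is enough that $s\to\infty$ and $\varepsilon\le1/2$. The inequalities (4) show that a logarithm is present after all, but in an additive term of lower order.

We turn to the second characteristic considered in [10].

**Definition 1** A class $R$ of functions *shatters* a finite set if every labeling of this set by $\pm1$ equals $\operatorname{sgn}f$ for some $f\in R$, where $\operatorname{sgn}0=1$. The largest size of a shattered set is $\dim_{VC}R$. The *pseudo-dimension* $\dim_pR$ is the maximum of $\dim_{VC}(R-\tau)$ over all functions $\tau$.

For a linear space both quantities equal its dimension [2]. In [10], $\dim_p\mathcal R_{n,s}$ is placed between $c\,ns$ and $C\,ns\log(2es^{d-1}/n)$. The order $ns$ can be extracted from the count of components in [10, Theorem 3.2]. We determine the constant when $n=o(s^{d-1})$.

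**Theorem 1.2**

1. *For all $n\le h_s$,*
$$\alpha\le\dim_{VC}\mathcal R_{n,s}\le\dim_p\mathcal R_{n,s}\le2\alpha+Cn\sqrt{s\log s}.$$
2. *For every $\delta>0$ there is $c(\delta,d)>0$ such that $\dim_{VC}\mathcal R_{n,s}\ge(2-\delta)ns$ whenever $n\le c(\delta,d)s^{d-1}$.*

*Hence both dimensions are $(2+o(1))ns$ as $n/s^{d-1}\to0$.*

Thus the freedom to move the directions doubles the pseudo-dimension, although the directions carry only a fraction $O(1/s)$ of the parameters. The number 2 is also Cover's capacity [4] of a linear space for random labelings, but here every labeling has to be realized. We do not determine the constant in (4), nor the constant in Theorem 1.2 when $n$ is comparable with $s^{d-1}$.

The idea of treating linear and directional parameters separately, and of counting sign patterns, comes from [9, 10]. No result of these papers is used in the proofs. Below, $c$ and $C$ denote positive constants depending only on $d$, whose values may change from line to line. We often use that $n\le\dim\mathcal P_s^d\le s^{2d}$ and $\alpha\le s^{2d}$.

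## 2 Estimating entropy by nets of subspaces

For $A=(a_1,\dots,a_n)$ let
$$L(A)=\operatorname{span}\{(a_i\cdot x)^j:\ i\le n,\ 0\le j\le s\},\qquad K_A=L(A)\cap BL_q .$$
Call $A$ *regular* if, for each $j\le s$, the forms $(a_i\cdot x)^j$ with $i\le\min(n,h_j)$ are linearly independent. These $\alpha$ forms are then a basis of $L(A)$. For $b=(b_1,\dots,b_n)\in\mathbb R^\beta$, let $A(b)$ consist of the vectors $(1,b_i)$.

**Proposition 2.1** *Almost every $A$ is regular, and $\mathcal R_{n,s}=\bigcup_AL(A)$. The union of the spaces $L(A(b))$ with $A(b)$ regular is dense in $\mathcal R_{n,s}$.*

*Proof* Powers of linear forms span the forms of each degree. So the irregular $A$ lie in a proper algebraic set, invariant under rescaling of the $a_i$.

Let $f=\sum g_i(a_i\cdot x)\in\mathcal P_s^d$, and let $\varphi$ be smooth with compact support. Then $f*\varphi$ belongs to $\mathcal P_s^d$ and is a sum of smooth ridge functions with the same directions. Taking Taylor polynomials gives $f*\varphi\in L(A)$. As $\varphi$ runs through an approximate identity, we obtain $f\in L(A)$. The last assertion follows by perturbing and rescaling the $a_i$. □

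**Proposition 2.2** (Warren [16], Pollack and Roy [13]) *A system of $m$ real polynomials of degree at most $\Delta\ge1$ on $\mathbb R^\beta$ has at most $(8e\Delta m)^\beta$ sign vectors in $\{-1,0,1\}^m$.*

The next theorem covers the family of subspaces rather than the manifold itself. The losses of general covering bounds such as those of [17, 18] are then incurred only in the $\beta$ directional parameters.

**Theorem 2.3** *For any norm on $\mathcal P_s^d$ and $0<\delta<1$ there is a family $\mathcal F$ of at most $s^{Cn}\delta^{-\beta}$ regular tuples such that*
$$\min_{A\in\mathcal F}\operatorname{dist}(f,L(A))\le\delta\|f\|\qquad\text{for all }f\in\mathcal R_{n,s}.$$

*Proof* Let $D=\dim\mathcal P_s^d$. By John's theorem there is a Euclidean norm with $|f|\le\|f\|\le\sqrt D\,|f|$. In orthonormal coordinates, let $M(b)$ be the $D\times\alpha$ matrix of the above basis of $L(A(b))$. For regular $A(b)$, the orthogonal projector onto this space is
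$$P(b)=M(M^TM)^{-1}M^T.$$
Its entries lie in $[-1,1]$ and have the form $p_{kl}(b)/Q(b)$, where $Q=\det M^TM>0$ and all degrees are at most $2\alpha s$.

Put $\eta=\delta D^{-3/2}$, and consider the polynomials $p_{kl}-m\eta Q$ with integers $|m|\le1+1/\eta$. By Proposition 2.2 they have at most $s^{Cn}\delta^{-\beta}$ sign vectors. For each sign vector attained at a regular tuple, put one such tuple into $\mathcal F$.

If $b$ and $b'$ give the same sign vector, the entries of $P(b)-P(b')$ are at most $\eta$ in modulus. Hence
$$\|f-P(b')f\|\le D^{3/2}\eta\|f\|=\delta\|f\|\qquad\text{for }f\in L(A(b)).$$
Since $\mathcal F$ is finite, the assertion extends to $\mathcal R_{n,s}$ by density. □

**Lemma 2.4** *Let $K$ be the unit ball of an $\alpha$-dimensional subspace of $L_q$, and $0<\varepsilon<1$. Then $H_\varepsilon(K,L_q)\le\alpha\log(3/\varepsilon)$ and*
$$H_\varepsilon(K,L_q)\le\alpha\log\frac1\varepsilon+C\log(2\alpha)+C_q\,\alpha\,\omega_q(\varepsilon).$$

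*Proof* The first bound is the usual comparison of volumes. It implies the second when $q=1$, $q=\infty$ or $\alpha<9$.

For $q=2$ and $\alpha\ge9$, Rogers [15] proved that $C\alpha^{5/2}\varepsilon^{-\alpha}$ balls of radius $\varepsilon$ cover the Euclidean unit ball. Their centers can be moved into $K$ by the nearest point projection.

For the remaining $q$ we use random covering, as in [14]. Put $\gamma=\min(q,2)$. Uniform smoothness of $L_q$ [8, Sect. 1.e] gives
$$\|f+\tau w\|+\|f-\tau w\|\le2+2\rho,\qquad\rho=C_q\tau^\gamma,\quad f,w\in K.$$
Choose $\tau$ so that $\tau+\rho=\varepsilon':=\varepsilon(1-\frac1{2\alpha})$. For at least half of all $w\in K$, the point $(f+\tau w)/(1+\rho)$ belongs to $K$, and it is then within $\varepsilon'$ of $f$. So the part of $K$ within $\varepsilon'$ of $f$ has relative volume at least
$$\frac12\Big(\frac\tau{1+\rho}\Big)^\alpha\ge\theta:=\frac14\,\varepsilon^\alpha(1+C_q\varepsilon^{\gamma-1})^{-2\alpha}.$$

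Take an $\frac\varepsilon{2\alpha}$-net of $K$ with at most $(6\alpha/\varepsilon)^\alpha$ points, and choose $\lceil\theta^{-1}\alpha\ln(6\alpha)\rceil$ independent uniform centers in $K$. The expected number of net points farther than $\varepsilon'$ from all centers is at most $\varepsilon^{-\alpha}$. Adding these points to the centers gives the required covering. □

## 3 The separation of ridge subspaces

In this section $n\le c_0s^{d-1}$, where $c_0=c_0(d)$ is sufficiently small. In particular $s$ is large. None of the constants grows when $c_0$ is decreased.

Let $B^d\subset\Omega$ be the Euclidean unit ball, and let $S$ be its boundary with the uniform probability measure and the geodesic distance $\angle(a,b)$. Let $U_j$ be the Gegenbauer polynomial $C_j^{d/2}$, normalized so that $U_j(a\cdot x)$ has norm one in $L_2(B^d)$ for $a\in S$. Let $\Pi_j$ be the space of restrictions to $S$ of polynomials of degree at most $j$ which have the parity of $j$. It is known (see [11]) that
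$$\int_{B^d}U_j(a\cdot x)U_k(b\cdot x)\,dx=\delta_{jk}\frac{U_j(a\cdot b)}{U_j(1)},\qquad a,b\in S,\tag{5}$$
and that $h_jU_j(a\cdot b)/U_j(1)$ is the reproducing kernel of $\Pi_j$ in $L_2(S)$. Consequently,
$$\Big|\sum_ku_k\,p(b_k)\Big|\le h_j^{1/2}\|p\|_{L_2(S)}\Big\|\sum_ku_kU_j(b_k\cdot x)\Big\|_{L_2(B^d)},\qquad p\in\Pi_j.\tag{6}$$

**Lemma 3.1** *Let $a\in S$, let $T_k$ be the Chebyshev polynomials, and write*
$$g_k(x)=T_k(a\cdot x/\sqrt d)=\sum_j\gamma_{kj}U_j(a\cdot x),\qquad0\le k\le s.$$
*Then $\sum_k\langle g_k,\varphi\rangle^2\le C\|\varphi\|^2$ for all $\varphi\in L_2$. Moreover, for some $\kappa=\kappa(d)\in(0,1)$,*
$$\sum_k\sum_{j\ge\kappa s}\gamma_{kj}^2\ge cs.$$

*Proof* Hyperplane sections of $\Omega$ have bounded volume. Hence
$$\Big\|\sum\lambda_kg_k\Big\|_{L_2}^2\le C\int_{-1}^1\Big|\sum\lambda_kT_k(t)\Big|^2\frac{dt}{\sqrt{1-t^2}}\le C\sum\lambda_k^2,$$
and the first inequality follows by duality. Applying it to $\varphi=U_j(a\cdot x)\mathbf 1_{B^d}$ gives $\sum_k\gamma_{kj}^2\le C$ for each $j$.

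The numbers $\sum_j\gamma_{kj}^2=\|g_k\|^2_{L_2(B^d)}$ are positive, do not depend on $a$, and tend to $|B^d|/2$ as $k\to\infty$. So they are bounded below, and the double sum is at least $c(s+1)-C(\kappa s+1)$. It remains to take $\kappa$ small. □

Fix caps $S_1,\dots,S_n\subset S$ of radius $r=c_1n^{-1/(d-1)}$, with $4r$-separated centers, all lying in one cap of radius $\pi/8$. This is possible for a small $c_1=c_1(d)$. The number $sr$ is large when $c_0$ is small. Equip $\mathcal A=S_1\times\dots\times S_n$ with the uniform probability measure.

**Theorem 3.2** *Let $A,A'\in\mathcal A$ and $\rho_i=\min(1,s\angle(a_i,a_i'))$. For*
$$f=\sum_{i=1}^n\sum_{j=0}^su_{ij}U_j(a_i\cdot x),\qquad f'=\sum_{i=1}^n\sum_{j=0}^su'_{ij}U_j(a'_i\cdot x)$$
*one has*
$$\sum_{i=1}^n\sum_{\kappa s\le j\le s}\big[(u_{ij}-u'_{ij})^2+\rho_i^2u_{ij}^2\big]\le C\|f-f'\|^2_{L_2}.$$

*Proof* By continuity we may assume $a_i\ne a_i'$ for all $i$. By (5) it suffices to treat one $j\in[\kappa s,s]$ in the norm of $L_2(B^d)$, so we omit the index $j$. We shall apply (6) to a combination of Jackson-type kernels.

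Let $m=\lfloor j/(2d)\rfloor$, and for $e\in\{0,1\}$ put
$$\Phi_e(\cos\vartheta)=\cos^e\vartheta\,\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^{2d}.$$
This polynomial has parity $e$ and degree less than $j$, and $\Phi_e(1)=1$. For $0\le\vartheta\le\pi/2$, both its value and $s^{-1}$ times its derivative in $\vartheta$ are $O((1+s\vartheta)^{-2d})$.

Let $\ell_i$ be the linear form of norm one with $\ell_i(a_i')=0$ and $\ell_i(a_i)=\sin\angle(a_i,a_i')$. With $e\equiv j\pmod2$, define elements of $\Pi_j$ by
$$\psi_i(\xi)=\Phi_e(a_i'\cdot\xi),\qquad\chi_i(\xi)=\Phi_{1-e}(a_i\cdot\xi)\,\frac{\rho_i\,\ell_i(\xi)}{\ell_i(a_i)}.$$
Let $\vartheta$ be the distance from $\xi$ to $\{\pm a_i'\}$ in the case of $\psi_i$, and to $\{\pm a_i\}$ in the case of $\chi_i$. The last factor of $\chi_i$ is at most $1+2s\vartheta$ in modulus, and its gradient is at most $2s$. Thus each of the $2n$ functions $p=\psi_i,\chi_i$ satisfies
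$$|p(\xi)|+s^{-1}|\nabla p(\xi)|\le C(1+s\vartheta)^{1-2d}.\tag{7}$$

Consider the functionals
$$\lambda_k(p)=p(a_k'),\qquad\mu_k(p)=\frac{p(a_k)-p(a_k')}{\rho_k}.$$
Both are bounded by $2\max_{S_k}(|p|+s^{-1}|\nabla p|)$. In the matrix of their values on the $\psi_i,\chi_i$, the diagonal $2\times2$ blocks have entries
$$\lambda_i(\psi_i)=\mu_i(\chi_i)=1,\qquad\lambda_i(\chi_i)=0,\qquad|\mu_i(\psi_i)|\le C.$$
So these blocks have uniformly bounded inverses. By (7) and the separation of the caps, the other entries have absolute row and column sums at most $C(sr)^{1-2d}$. For small $c_0$, Schur's test and the Neumann series show that the matrix has an inverse of norm at most $C$ in $\ell_2$.

Put $\Sigma=\sum_k[(u_k-u_k')^2+\rho_k^2u_k^2]$. We obtain $p=\sum_i(x_i\psi_i+y_i\chi_i)$ with
$$\lambda_k(p)=u_k-u_k',\qquad\mu_k(p)=\rho_ku_k,\qquad\sum_i(x_i^2+y_i^2)\le C\Sigma.$$
By (7), $\sum_i(|\psi_i|+|\chi_i|)\le C$ on $S$, and each summand has integral at most $Cs^{1-d}$. The Cauchy–Schwarz inequality therefore gives $h_j\|p\|^2_{L_2(S)}\le C\Sigma$. On the other hand,
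$$\sum_k\big(u_kp(a_k)-u_k'p(a_k')\big)=\sum_k\big(\rho_ku_k\mu_k(p)+(u_k-u_k')\lambda_k(p)\big)=\Sigma.$$
Now (6) yields the assertion. □

In particular, for $A\in\mathcal A$ the coefficients $u_{ij}$ with $j\ge\kappa s$ are well defined linear functionals on $L(A)$. The quadratic forms
$$E_i(f)=\sum_{\kappa s\le j\le s}u_{ij}(f)^2$$
satisfy $\sum_iE_i(f)\le C\|f\|_{L_2}^2$.

**Lemma 3.3** *Let $A\in\mathcal A$ be regular. The set*
$$K_A^*=\{f\in K_A:\ E_i(f)\ge\lambda\text{ for all }i\}$$
*has at least half the volume of $K_A$. Here one may take $\lambda=s^{-C}$ for every $q$, and $\lambda=c/n$ for $q=2$.*

*Proof* Fix $i$ and apply Lemma 3.1 with $a=a_i$, so that $u_{ij}(g_k)=\gamma_{kj}$ for $j\ge\kappa s$. Some $\gamma_{kj}^2$ with $j\ge\kappa s$ is at least $c/s$, and $\|g_k\|_{L_q}\le2^d$. Hence $\mu=\max_{K_A}u_{ij}\ge cs^{-1/2}$ for this $j$.

The density of $u_{ij}$ under the uniform distribution on $K_A$ is largest at $0$. Its value there is at most $\alpha/(2\mu)$, because $K_A$ contains a double cone over its central section. So $|u_{ij}|\le\mu/(2n\alpha)$ has probability at most $1/(2n)$. Summing over $i$ proves the first assertion.

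Let $q=2$. The eigenvalues $\theta_l$ of $E_i$ on $L(A)$ lie in $[0,C]$. By both parts of Lemma 3.1,
$$\sum_l\theta_l=\sum_{j\ge\kappa s}\|u_{ij}\|^2_{L(A)^*}\ge c\sum_{j\ge\kappa s}\sum_k\gamma_{kj}^2\ge cs.$$
For a standard Gaussian vector $g$ in $L(A)$, the lower tail bound [7, Lemma 1] gives
$$\mathbb P\Big(E_i(g)\le\tfrac12\sum\theta_l\Big)\le\exp\Big(-\frac{(\sum\theta_l)^2}{16\sum\theta_l^2}\Big)\le e^{-cs}.$$
A uniform point of $K_A$ has the form $f=Rg/\|g\|$, where $\mathbb P(R\le1/2)=2^{-\alpha}$. Also $\mathbb P(\|g\|^2>4\alpha)\le1/4$. Outside an event of probability $ne^{-cs}+2^{-\alpha}+1/4\le1/2$, we thus have $E_i(f)\ge cs/\alpha\ge c/n$ for all $i$. □

## 4 Sign changes of planar projections

For $(v,w)\in\mathbb R^2$ write $t_\theta=v+\theta w$. We construct a planar set on which every labeling, in most of a given family of directions, is the sign of a ridge polynomial whose degree is about half the number of points.

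**Theorem 4.1** *Let $0<\delta<1/4$. There are a finite set $Y\subset\mathbb R^2$, an integer $r$ with $|Y|/2\le r\le(\frac12+2\delta)|Y|$, and a random integer $\theta$ taking finitely many values, with the following properties.*

1. *For every value of $\theta$, the function $t_\theta$ is injective on $Y$, and every function on $Y$ has the form $p(t_\theta)+w\tilde p(t_\theta)$ with $\deg p,\deg\tilde p<r$.*
2. *For every $\sigma:Y\to\{\pm1\}$, with probability at least $1-\delta^2$ there is a polynomial $p$ of degree less than $r$ with $\sigma\,p(t_\theta)>0$ on $Y$.*

We begin with a bound on the average. It rests on Walecki's zigzag decomposition of a complete graph [1].

**Lemma 4.2** *For $M=2k$ there are integer points $(v_b,w_b)$, $b=1,\dots,M$, and integers $e_1,\dots,e_k$ such that each $t_{e_i}$ is injective on these points and the following holds. For any labeling by $\pm1$, the number of sign changes in the order given by $t_{e_i}$ is at most $M/2$ on average over $i$.*

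*Proof* Take the vertices of a regular $M$-gon at the angles $2\pi b/M$, and let $e_i=\tan\frac{2\pi(i+1/4)}M$. Up to reversal, $t_{e_i}$ orders the vertices as
$$i,\ i+1,\ i-1,\ i+2,\ i-2,\ \dots,\ i+k\pmod M.$$
The consecutive pairs are exactly the pairs of distinct vertices with sum $2i$ or $2i+1$ modulo $M$. So every pair is consecutive for exactly one $i$. At most $k^2$ pairs have different labels, and the average is at most $k$.

The orders are stable under small perturbations, so all data may be made rational. Finally, multiply $v_b,w_b,e_i$ by $Q^2,Q,Q$ respectively, where $Q$ is a common denominator. □

*Proof of Theorem 4.1* We repeat this configuration periodically on many scales. Fix an even $M\ge6/\delta$ and an integer $m\ge\delta^{-4}$. Choose a large integer $R$, and then a large integer $Z$. Let $i_1,\dots,i_m$ be independent and uniform in $\{1,\dots,k\}$. Put
$$\theta=\sum_{j=1}^me_{i_j}R^{-j},\qquad Y_j=\{(zR^{1-j}+v_bR^{-j},\,w_b):\ 1\le z\le Z,\ 1\le b\le M\}.$$
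On $Y_j$ we have
$$R^{j-1}t_\theta=(z+\theta_jw_b)+R^{-1}(v_b+e_{i_j}w_b)+O(R^{-2}).$$
Here $\theta_j=\sum_{l<j}e_{i_l}R^{j-1-l}$ is an integer, and the implied constant depends only on the data of Lemma 4.2. For large $R$, the function $t_\theta$ therefore orders $Y_j$ lexicographically by the pair of integers
$$(z+\theta_jw_b,\ v_b+e_{i_j}w_b).$$

The first integer splits $Y_j$ into groups, which depend only on $i_1,\dots,i_{j-1}$. At most $Z$ groups are complete, in the sense that they contain one point for each $b$. The number of other nonempty groups is bounded independently of $Z$. Each complete group is ordered as in Lemma 4.2.

Fix a labeling of $Y_j$, and let $X_j\in[0,1]$ be its number of sign changes divided by $|Y_j|=ZM$. Then $X_j$ depends only on $i_1,\dots,i_j$. Allowing one change between neighboring groups, we obtain for large $Z$
$$\mathbb E(X_j\mid i_1,\dots,i_{j-1})\le\frac12+\frac2M .$$

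Let $Y$ be the union of translates of $Y_1,\dots,Y_m$ along the $v$-axis, placed so far apart that they never interlace in the order given by $t_\theta$. A labeling of $Y$ has at most $|Y|(\frac1m\sum_jX_j+\frac1M)$ sign changes.

The martingale differences $X_j-\mathbb E(X_j\mid i_1,\dots,i_{j-1})$ are orthogonal and have variance at most $1/4$. By Chebyshev's inequality, their mean exceeds $\delta/2$ with probability at most $1/(m\delta^2)\le\delta^2$. Since $3/M\le\delta/2$, with probability at least $1-\delta^2$ there are at most $(\frac12+\delta)|Y|$ sign changes. Placing one root at each change proves property 2 with $r=\lfloor(\frac12+\delta)|Y|\rfloor+1$.

Multiplying the $v$-coordinates and $\theta$ by $R^m$ makes $\theta$ an integer. The $2r\ge|Y|$ polynomials $t_\theta^l$, $wt_\theta^l$, $l<r$, are linearly independent, so they interpolate arbitrary data at $|Y|$ generic points. A small generic perturbation of $Y$ preserves all the orders and gives property 1. □

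## 5 Proof of the main theorems

*Proof of Theorem 1.1* **The upper bounds.** Apply Theorem 2.3 to the norm of $L_q$ with $\delta=\varepsilon/(2s)$. For $f\in G_{n,s}$ there are $A\in\mathcal F$ and $g\in L(A)$ with $\|f-g\|\le\delta$. The point $g/(1+\delta)$ lies in $K_A\subset G_{n,s}$ and is within $\varepsilon/s$ of $f$. Hence
$$H_\varepsilon(G_{n,s},L_q)\le\beta\log\frac1\varepsilon+Cn\log s+\max_{A\in\mathcal F}H_{\varepsilon(1-1/s)}(K_A,L_q).$$
Since $-\alpha\log(1-1/s)\le Cn$, Lemma 2.4 gives both versions of the upper bound in (2), and also the upper bound in (4).

**The lower bounds in (2) and (3).** Let $\mathcal Z$ be a minimal $\varepsilon$-net of $G_{n,s}$, and let $B(z,\varepsilon)$ denote balls in $L_q$. For regular $A$, the convex set $V=B(z,\varepsilon)\cap L(A)$ satisfies $\frac12(V-V)\subset\varepsilon K_A$. By the Brunn–Minkowski inequality, its volume is at most $\varepsilon^\alpha$ times that of $K_A$. This proves the lower bound in (2).

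Now let $n\le c_0s^{d-1}$. Denote by $\mathcal A_z$ the set of regular $A\in\mathcal A$ for which $B(z,\varepsilon)$ meets $K_A^*$, with $\lambda=s^{-C}$. By Lemma 3.3, for every regular $A\in\mathcal A$,
$$\frac12\le\varepsilon^\alpha\sum_{z\in\mathcal Z}\mathbf 1_{\mathcal A_z}(A).\tag{8}$$

If $A,A'\in\mathcal A_z$, there are $f\in K_A^*$ and $f'\in K_{A'}^*$ with $\|f-f'\|_{L_q}\le2\varepsilon$. The Nikolskii inequality on the cube gives $\|f-f'\|_{L_2}\le s^C\varepsilon$. By Theorem 3.2,
$$\min(1,s\angle(a_i,a_i'))\le s^C\varepsilon\qquad\text{for all }i.$$
If the right side is less than one, then $\mathcal A_z$ lies in a product of caps of radius $s^C\varepsilon$, and so in a set of measure at most $s^{Cn}\varepsilon^\beta$. Otherwise the same bound on the measure is trivial. Integrating (8) over $\mathcal A$ proves (3).

**The lower bound in (4).** Let $q=2$, and define $K_A^*$ and $\mathcal A_z$ with $\lambda=c/n$. Put $\Delta_z(A)=\operatorname{dist}(z,L(A))$. For $A\in\mathcal A_z$, the section $B(z,\varepsilon)\cap L(A)$ is a Euclidean ball of radius $(\varepsilon^2-\Delta_z(A)^2)^{1/2}$. So (8) improves to
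$$\frac12\le\varepsilon^\alpha\sum_{z\in\mathcal Z}\mathbf 1_{\mathcal A_z}(A)\exp\Big(-\frac{\alpha\Delta_z(A)^2}{2\varepsilon^2}\Big).\tag{9}$$

Fix $z$ with $\mathcal A_z\ne\emptyset$. Choose $A^*\in\mathcal A_z$ such that
$$\Delta_z(A^*)^2\le\inf_{\mathcal A_z}\Delta_z^2+\varepsilon^2/\alpha,$$
and let $g$ be the orthogonal projection of $z$ onto $L(A^*)$. There is $f\in K^*_{A^*}$ with $\|g-f\|\le\|z-f\|\le\varepsilon$. Thus $\sum_iE_i(g-f)\le C\varepsilon^2$.

Let $I=\{i:E_i(g)\ge\lambda/4\}$. Since $E_i^{1/2}$ is a seminorm, $E_i(g-f)\ge\lambda/4$ for $i\notin I$. Therefore $|I|\ge(1-C\varepsilon^2)n$.

For $A\in\mathcal A_z$, Theorem 3.2 gives
$$\frac cn\sum_{i\in I}\min(1,s\angle(a_i,a_i^*))^2\le\operatorname{dist}(g,L(A))^2\le\big(\Delta_z(A)+\Delta_z(A^*)\big)^2\le4\Delta_z(A)^2+\frac{2\varepsilon^2}\alpha .$$
As $\alpha\ge2^{-d}ns$, the summand in (9) corresponding to $z$ is at most
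$$2\prod_{i\in I}\exp\Big(-\frac{cs}{\varepsilon^2}\min(1,s\angle(a_i,a_i^*))^2\Big).$$

The cap $S_i$ has measure at least $c/n$. So the mean of the $i$th factor over $S_i$ is at most
$$Cn(\varepsilon s^{-3/2})^{d-1}+e^{-cs/\varepsilon^2}\le C2^{-W},\qquad W=\log\frac{s^{3(d-1)/2}}{n\varepsilon^{d-1}}\ge0.$$
Integrating (9), we find
$$\log|\mathcal Z|\ge\alpha\log\frac1\varepsilon+(1-C\varepsilon^2)nW-Cn.$$
Since $\varepsilon^2\log1/\varepsilon$ is bounded, it follows that
$$H_\varepsilon(G_{n,s},L_2)\ge\nu\log\frac1\varepsilon+(1-C\varepsilon^2)\,n\log\frac{s^{3(d-1)/2}}n-Cn.$$
The last logarithm is at least $\frac12\log s$. If $c_0$ is small, then $\varepsilon$ is small and $s$ is large, and we obtain (4). □

*Proof of Theorem 1.2* **Part 1.** The lower bound holds because $\mathcal R_{n,s}$ contains a linear space of dimension $\alpha$. For the upper bound we encode each labeling by a small set of active constraints, as is done in sample compression [5].

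Suppose that $\mathcal R_{n,s}-\tau$ shatters $\xi_1,\dots,\xi_m$, and write $\tau_k=\tau(\xi_k)$. Then $m\le\dim\mathcal P_s^d\le s^{2d}$. Choose one function for each labeling $\sigma$. After decreasing the $\tau_k$ slightly, all the inequalities become strict. By Proposition 2.1 we may then assume that the function for $\sigma$ belongs to a space $L(A(b^\sigma))$ with $A(b^\sigma)$ regular.

Let $V_k(b)\in\mathbb R^\alpha$ be the row of values at $\xi_k$ of the basis of $L(A(b))$. For $J\subset\{1,\dots,m\}$ such that the rows $V_k(b)$, $k\in J$, are independent, let $V_J$ be the matrix formed by these rows. Put
$$\lambda^J(b)=(V_JV_J^T)^{-1}\tau_J,\qquad u^J(b)=V_J^T\lambda^J(b),\qquad u^\emptyset=0.$$
The vector $u^J$ does not depend on $\tau_k$ for $k\notin J$. After a small generic change of $\tau$, we therefore have $V_k(b^\sigma)u^J(b^\sigma)\ne\tau_k$ for all $\sigma$, all such $J$ and all $k\notin J$.

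Fix $\sigma$ and put $b=b^\sigma$. Let $u$ be the point of least Euclidean norm in the nonempty polyhedron
$$\{u\in\mathbb R^\alpha:\ \sigma_k(V_k(b)u-\tau_k)\ge0\text{ for all }k\}.$$
By the optimality conditions and Carathéodory's theorem, $u=\sum_{k\in J}\lambda_kV_k^T$, where the rows are independent, the constraints in $J$ are active and $\sigma_k\lambda_k>0$. Hence $|J|\le\alpha$, $u=u^J(b)$, and
$$\sigma_k=\operatorname{sgn}\lambda^J_k(b)\quad(k\in J),\qquad\sigma_k=\operatorname{sgn}\big(V_k(b)u^J(b)-\tau_k\big)\quad(k\notin J).$$

After multiplication by $\det V_JV_J^T>0$, these are the signs of $m$ nonzero values of polynomials in $b$ of degree at most $2\alpha s$. The polynomials depend on $J$ but not on $\sigma$. For $m>2\alpha$, Proposition 2.2 and Hoeffding's inequality give
$$2^m\le s^{Cn}\sum_{k\le\alpha}\binom mk\le s^{Cn}\,2^m\exp\Big(-\frac{(m-2\alpha)^2}{2m}\Big).$$
Thus $(m-2\alpha)^2\le Cmn\log s$, which implies $m\le2\alpha+Cn\sqrt{s\log s}$.

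**Part 2.** Fix $0<\delta<1/4$, and take $Y$, $r$, $\theta$ from Theorem 4.1. Let $\Theta$ be the largest value of $|\theta|$, and put $N=\lceil n^{1/(d-1)}\rceil$. Write $x=(x_0,y)$ with $y\in\mathbb R^{d-1}$, and $t=x_0+\theta y_1$.

*Step 1: coalescing directions.* Let $\Lambda\subset\mathbb Z_+^{d-1}$ consist of the base $N$ digit strings of $0,\dots,n-1$, with the leading digit first. This set has $n$ elements and is closed under decreasing any coordinate.

For $\gamma\in\Lambda$ and $l\le s-dN$, the polynomial $y^\gamma t^l$ is a nonzero multiple of
$$\partial_b^\gamma(t+b\cdot y)^{l+|\gamma|}\big|_{b=0}.$$
This derivative is the limit as $h\to0$ of difference quotients involving only the points $b\in h\Lambda$. For fixed $h$, all these quotients lie in a single space $L(A)$. So the span of the $y^\gamma t^l$ lies in the closure of $\mathcal R_{n,s}$.

Consider the curve $y(u)$ given by
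$$y_1(u)=(N+1)T_{N^{d-2}}(u),\qquad y_i(u)=u^{N^{d-1-i}}\quad(2\le i\le d-1).$$
The polynomials $y(u)^\gamma$, $\gamma\in\Lambda$, have degrees $0,\dots,n-1$. Hence on the surface $x=(x_0,y(u))$ we can approximate, by elements of $\mathcal R_{n,s}$, every polynomial $F(t,u)$ with
$$\deg_tF\le s-dN,\qquad\deg_uF<n.\tag{10}$$
It is enough to realize each labeling strictly by such an $F$, for some value of $\theta$.

*Step 2: the points.* Each equation $y_1(u)=b$, $b=1,\dots,N$, has $N^{d-2}$ simple real roots. Choose $n'=n-\lfloor\delta n\rfloor$ of all these roots, say $u_1,\dots,u_{n'}$, and put $b_i=y_1(u_i)$. Let $X$ be the largest integer with
$$r\big((1+\delta)X+2\Theta N\big)\le s-dN.$$

For small $\eta>0$, $1\le z\le X$ and $i\le n'$, define the *cluster* $(z,i)$ as the set of points
$$(z+\eta v,\ y(u)),\qquad(v,w)\in Y,$$
where $u=u_i+\eta w/y_1'(u_i)+O(\eta^2)$ is the solution of $y_1(u)=b_i+\eta w$ near $u_i$. These $Xn'|Y|$ points are distinct and do not depend on $\theta$. On the cluster $(z,i)$,
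$$t=z+\theta b_i+\eta\,t_\theta(v,w).$$
Call the integer $k=z+\theta b_i$ the *level* of the cluster. For each $\theta$ there are at most $X+2\Theta N$ levels, and each level contains at most one cluster with a given $i$.

*Step 3: the choice of direction.* Fix a labeling $\sigma$ of all the points. Call a cluster *bad* for $\theta$ if the polynomial in property 2 of Theorem 4.1 does not exist for its labels, and *good* otherwise. By averaging, there is a value of $\theta$ with at most $\delta^2Xn$ bad clusters. Fix this value.

At most $\delta X$ levels contain more than $\delta n$ bad clusters. Put $r_k=2r$ for these levels and $r_k=r$ for the others. On a level with $r_k=2r$ we regard every cluster as good, since polynomials in $t_\theta$ of degree less than $2r$ interpolate on $Y$. Now every level has at most $\lfloor\delta n\rfloor$ bad clusters, and
$$\sum_kr_k\le r(X+2\Theta N+\delta X)\le s-dN.\tag{11}$$

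*Step 4: one level.* Fix a level $k$ and index its clusters by $i$. For a good cluster choose $p_i$ with $\sigma p_i(t_\theta)>0$ on $Y$. For a bad cluster choose $p_i,\tilde p_i$ with $p_i(t_\theta)+w\tilde p_i(t_\theta)=\sigma$ on $Y$. All the degrees are less than $r_k$.

Let $\ell_i$ be the Lagrange basis polynomials for $u_1,\dots,u_{n'}$. For bad $i$, Hermite interpolation gives a polynomial $m_i$ of degree less than $n$ which vanishes at all $n'$ nodes and satisfies
$$m_i'(u_j)=\delta_{ij}\,y_1'(u_i)\qquad\text{for all bad }j.$$
Indeed, there are at most $n'+\lfloor\delta n\rfloor=n$ conditions. None of these polynomials depends on $\eta$. Put
$$F_k(\zeta,u)=\sum_{i\text{ good}}\ell_i(u)p_i(\zeta)+\sum_{i\text{ bad}}\big[\eta^{1/2}\ell_i(u)p_i(\zeta)+\eta^{-1/2}m_i(u)\tilde p_i(\zeta)\big].$$

Take $\zeta=(t-k)/\eta$ and let $\eta\to0$ with all other data fixed. Then:

- on a good cluster $i$ of level $k$, we have $F_k=p_i(t_\theta)+O(\eta^{1/2})$;
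- on a bad cluster of level $k$, we have $F_k=\eta^{1/2}\sigma+O(\eta)$;
- on a cluster of any other level, we have $F_k=O(\eta^{1-r_k})$, because $\zeta=O(\eta^{-1})$ and $m_i(u)=O(\eta)$ there.

*Step 5: all levels.* Define
$$F(t,u)=\sum_k\eta^{r_k}F_k\Big(\frac{t-k}\eta,u\Big)\prod_{k'\ne k}\Big(\frac{t-k'}{k-k'}\Big)^{r_{k'}}.$$
By (11), this polynomial satisfies (10). On a cluster of level $k$, the $k$th term has the sign $\sigma$, and its modulus is at least a positive constant times $\eta^{r_k+1/2}$. Every other term is $O(\eta^{r_k+1})$. So $\sigma F>0$ at all the points when $\eta$ is small. There are finitely many labelings, so one $\eta$ serves for all of them, and the points are shattered by $\mathcal R_{n,s}$.

Finally, $r$ and $\Theta$ depend only on $\delta$. If $n/s^{d-1}$ is small enough in terms of $\delta$ and $d$, then $N/s$ is small and $X\ge(1-\delta)s/((1+\delta)r)$. Therefore
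$$\dim_{VC}\mathcal R_{n,s}\ge Xn'|Y|\ge\frac{(1-\delta)^2}{(1+\delta)(\frac12+2\delta)}\,ns.$$
The coefficient tends to 2 as $\delta\to0$, which completes the proof. □
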